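\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\sph}{\mathrm{sp}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
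\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Langevin Threshold Energy \\ for Pure Spherical Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Sellke's theorem that Langevin dynamics for the pure spherical $p$-spin model, started independently of the disorder and run for a large dimension-free time, has energy $E_\infty(p)=2\sqrt{(p-1)/p}$ in the low temperature limit. Both bounds come from differentiating the gradient flow. The derivative in the starting point gives a Lyapunov function, which proves the lower bound from any initialization, up to exponentially long times, and in its general form for Hamiltonians with three bounded derivatives. The derivative in the disorder, together with one Gaussian integration by parts, proves the upper bound for pure models. In particular the branching overlap gap property is not needed.
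\end{abstract}

\section{Introduction}

Let $p\geq 2$ be an integer and let $G$ be a standard Gaussian vector in $(\R^N)^{\otimes p}\simeq\R^{N^p}$. The pure spherical $p$-spin model has Hamiltonian
\begin{equation}\label{eq:H}
H_N(x)=N^{-(p-1)/2}\la G,x^{\otimes p}\ra
\end{equation}
and state space $\cS_N=\{x\in\R^N:\|x\|^2=N\}$. Its Langevin dynamics with parameter $\beta\geq 0$ is the diffusion on $\cS_N$ given by
\begin{equation}\label{eq:langevin}
\de x_t=\Big(\beta\nabla_{\sph}H_N(x_t)-\frac{N-1}{2N}\,x_t\Big)\de t+P_{x_t}\,\de B_t .
\end{equation}
We write $P_x$ for the orthogonal projection onto $x^\perp$, and $\nabla_{\sph},\nabla^2_{\sph},\Delta_{\sph}$ for the Riemannian gradient, Hessian and Laplacian. The standard Brownian motion $B$ in $\R^N$ is independent of $(H_N,x_0)$.

\paragraph{The Threshold Energy $E_\infty$}
Cugliandolo and Kurchan \cite{CK93} predicted that for large $\beta$ and large $N$-independent $t$, the energy $H_N(x_t)/N$ is close to
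\[
E_\infty=2\sqrt{\frac{p-1}{p}} .
\]
At this level the upper edge of the bulk spectrum of $\nabla^2_{\sph}H_N$ crosses zero; see \cite{ABC13} for its role in the count of critical points. Ben Arous, Gheissari and Jagannath \cite{BGJ20} obtained non-sharp bounds on the energy from differential inequalities. The prediction was proved by Sellke \cite{Sel24}.

The upper bound in \cite{Sel24} rests on a theorem of Huang and Sellke \cite{HS21,HS23}: algorithms that are $O(1)$-Lipschitz in $G$ cannot exceed $E_\infty$. That theorem is proved through the branching overlap gap property, which concerns ultrametric trees of outputs on correlated Hamiltonians. Sharp Lipschitz hardness has since been obtained for other models \cite{HSS26,MS26}. Huang and Sellke \cite{HS25} have also shown, by perturbing the initialization and the noise, that Langevin dynamics does not reach strictly concave wells in bounded time. As far as we know, the argument of \cite{Sel24} has remained the only complete proof of the theorems below.

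\subsection{Results}

We reprove the two main theorems of \cite{Sel24}, Theorems 1.1 and 1.7 there, together with the general lower bound, Theorem 1.2 there. The case of Lipschitz hardness that we need is proved along the way. Apart from basic calculus, linear algebra and stochastic calculus, the only inputs are four textbook facts listed in Subsection~\ref{subsec:prelim}. All statements are for $N$ sufficiently large, and $c>0$ is a small constant that may depend on every fixed parameter but not on $N$.

\paragraph{Statement of the Lower Bound}

\begin{theorem}\label{thm:LB}
Let $p\geq2$ and $\eta>0$. There are $T_0=T_0(p)$, $\beta_0=\beta_0(p,\eta)$ and $c=c(p,\eta)>0$ such that for every $\beta\geq\beta_0$ and every initialization $x_0\in\cS_N$, which may depend on $H_N$,
\[
\bbP\Big[\inf_{t\in[T_0,T_0+e^{cN}]}H_N(x_t)/N\geq E_\infty-\eta\Big]\geq1-e^{-cN}.
\]
\end{theorem}

Following \cite{Sel24}, we deduce this from a statement about deterministic Hamiltonians. For a $k$-tensor, $\|\cdot\|_{\op}$ denotes its largest value on a $k$-tuple of unit vectors. Eigenvalues are listed in decreasing order.

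\begin{definition}
A function $H_N$ is \textbf{$C$-bounded} if $\|\nabla^kH_N(x)\|_{\op}\leq CN^{1-k/2}$ whenever $0\leq k\leq3$ and $\|x\|\leq2\sqrt N$. A point $x\in\cS_N$ is an \textbf{$\eps$-approximate local maximum} if
\[
\|\nabla_{\sph}H_N(x)\|\leq\eps\sqrt N
\qquad\text{and}\qquad
\lambda_{\lfloor\eps N\rfloor}\big(\nabla^2_{\sph}H_N(x)\big)\leq\eps .
\]
The smallest value of $H_N/N$ at such a point is denoted $E_*^{(\eps)}(H_N)$.
\end{definition}

\begin{theorem}\label{thm:general}
Let $C\geq1$, $\eps\in(0,1)$ and $T_0=4C+2$. There are $\beta_0,c>0$ depending only on $(C,\eps)$ such that for every deterministic $C$-bounded $H_N$, every $\beta\geq\beta_0$ and every $x_0\in\cS_N$,
\[
\bbP\Big[\inf_{t\in[T_0,T_0+e^{cN}]}H_N(x_t)/N\geq E_*^{(\eps)}(H_N)-\eps\Big]\geq1-e^{-cN}.
\]
\end{theorem}

\paragraph{On the Proof of Theorem~\ref{thm:general}}
The difficulty, noted in \cite{BGJ20}, is that the energy can have negative drift at a saddle. There the drift is proportional to the sum $\sum_i\lambda_i$ of the Hessian eigenvalues, most of which may be negative. In \cite{Sel24} this is overcome by passing to stereographic coordinates, coupling with an Ornstein--Uhlenbeck process for a time of order $1/\beta$, and joining such windows by stopping times.

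We change the observable instead. To the energy at $x$ we add a small multiple of the energy that gradient flow from $x$ reaches at a fixed time $\tau$. The new term is nondecreasing along the flow, so the part of its drift that carries the factor $\beta$ is nonnegative. At a critical point its Laplacian is $\sum_i\lambda_ie^{2\tau\lambda_i}$, and for large $\tau$ a small fraction of positive eigenvalues dominates this sum. The result is one pointwise drift inequality, valid away from the approximate local maxima.

Correcting a test function or vector field near saddles is a familiar way to obtain a drift condition; see \cite{MS14,ZLC17}. Building Lyapunov functions out of a flow is also classical. What matters here is that the correction is given by one global formula and obeys dimension-free bounds.

\paragraph{Statement of the Upper Bound}

\begin{theorem}\label{thm:UB}
For each $p\geq2$ there is $\kappa(p)>0$ with the following property. Let $\beta_0,T\geq0$ and $\delta=\kappa(p)/(1+\beta_0)$. There is $c=c(p,\beta_0,T)>0$ such that for every $\beta\in[0,\beta_0]$ and every $x_0\in\cS_N$ independent of $H_N$,
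\[
\bbP\Big[\sup_{t\in[0,T]}H_N(x_t)/N\leq E_\infty-\delta\Big]\geq1-e^{-cN}.
\]
\end{theorem}

The matching bounds force the gradient to be small; compare \cite[Corollary 1.8]{Sel24}.

\begin{corollary}\label{cor:grad}
Let $p\geq2$ and $\eta>0$, let $\beta$ be large enough depending on $(p,\eta)$, and let $T\geq T_0(p)$. If $x_0$ is independent of $H_N$, then $\sup_{t\in[T_0,T]}\|\nabla_{\sph}H_N(x_t)\|\leq\eta\sqrt N$ with probability at least $1-e^{-cN}$, where $c=c(p,\eta,\beta,T)>0$.
\end{corollary}

\paragraph{On the Proof of Theorem~\ref{thm:UB}}
We keep two ideas of \cite{Sel24}: the dynamics is treated as a Lipschitz algorithm, and the gap $\delta$ comes from continuing it with a greedier algorithm. The main new step is a direct proof of Lipschitz hardness, Proposition~\ref{prop:hard}. Suppose that an algorithm exceeds $E_\infty$. Run gradient flow from its output, and let $J$ be the Jacobian of the current point with respect to $G$. Gaussian integration by parts writes the mean energy as the mean of a linear function of $J$. Above $E_\infty$ the bulk of the Hessian spectrum is negative, and the two facts together make $\|J\|_F^2$ decrease on average at a fixed positive rate. A nonnegative quantity cannot do this for long. The argument is in the spirit of the marginal stability heuristic of \cite{CK93}, and expressing the energy through a response function is standard in that circle of ideas \cite{CK93,BDG06}.

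To apply this bound, we realize the noise in \eqref{eq:langevin} as a random rotation of the whole sphere. Lipschitz dependence on $G$ then follows from Gr\"onwall's inequality for an ordinary differential equation. This replaces the approximation by soft spherical dynamics in \cite{Sel24}. The estimates imported there from \cite{BDG06,BGJ20} are not needed either.

\paragraph{On Mixed $p$-Spin Models}
Theorem~\ref{thm:general} covers every $C$-bounded Hamiltonian, mixed or pure. Our upper bound uses homogeneity, and we do not recover the thresholds of \cite{HS21,HS23} for mixed or multi-species models. Nor do we derive the Cugliandolo--Kurchan equations for \eqref{eq:langevin}, which \cite{Sel24} obtains as a byproduct of the soft spherical approximation.

\subsection{Notation and Technical Preliminaries}\label{subsec:prelim}

We rescale to the unit sphere $\bbS\subseteq\R^N$ by setting
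\[
h(y)=H_N(\sqrt N y)/N,\qquad y_t=x_t/\sqrt N .
\]
Then $C$-boundedness says that $\|\nabla^kh(y)\|_{\op}\leq C$ for $0\leq k\leq3$ and $\|y\|\leq2$. We assume that $\nabla^3h$ is continuous, which loses nothing by Remark~\ref{rem:smooth}. Put
\[
V(y)=\nabla h(y)-\la y,\nabla h(y)\ra y,\qquad
W(y)=P_y\nabla^2h(y)\big|_{y^\perp},\qquad
A(y)=W(y)-\la y,\nabla h(y)\ra I .
\]
For $y\in\bbS$, the vector $V(y)$ and the operator $A(y)$ on $y^\perp$ are the Riemannian gradient and Hessian of $h$. They equal $N^{-1/2}\nabla_{\sph}H_N$ and $\nabla^2_{\sph}H_N$ at $\sqrt Ny$. The generator of $y_t$ is
\[
\cL f=\beta\la V,\nabla_{\sph}f\ra+\frac1{2N}\Delta_{\sph}f .
\]
If $h$ is $C$-bounded then $\|A\|_{\op}\leq2C$ on $\bbS$, and the product rule gives
\begin{equation}\label{eq:V-bounds}
\|V\|\leq C,\qquad\|DV\|_{\op}\leq3C,\qquad\|D^2V\|_{\op}\leq7C
\end{equation}
on the closed unit ball. It also gives
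\begin{equation}\label{eq:DV}
DV(y)u=A(y)u-\la u,V(y)\ra y\qquad\text{for } y\in\bbS,\ u\perp y .
\end{equation}
Let $\Phi_s:\bbS\to\bbS$ be the gradient flow, so that $\Phi_0y=y$ and $\partial_s\Phi_sy=V(\Phi_sy)$. By the chain rule, \eqref{eq:V-bounds} and Gr\"onwall's inequality, for $s\geq 0$,
\begin{equation}\label{eq:flow}
\partial_s h(\Phi_sy)=\|V(\Phi_sy)\|^2,\qquad
e^{-3Cs}\|V(y)\|\leq\|V(\Phi_sy)\|\leq e^{3Cs}\|V(y)\| .
\end{equation}

For the $p$-spin model we have $h(y)=N^{-1/2}\la G,y^{\otimes p}\ra$, and we write $h_G,V_G,\Phi^G_s$ when the disorder varies. Let $\sigma=\sqrt{p(p-1)}$, and let $\mu$ be the semicircle law with density $(2\pi\sigma^2)^{-1}\sqrt{4\sigma^2-w^2}$ on $[-2\sigma,2\sigma]$. Homogeneity and the definition of $E_\infty$ give
\begin{equation}\label{eq:euler}
A(y)=W(y)-p\,h(y)I,\qquad pE_\infty=2\sigma .
\end{equation}

We use the following standard facts; see for example \cite{AGZ10,BLM13,RY99}. In the first two, $Z$ is a standard Gaussian vector in $\R^d$.
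\begin{enumerate}[label=(F\arabic*)]
\item\label{F:conc} If $g:\R^d\to\R$ is $\ell$-Lipschitz, then $\bbP[|g(Z)-\E g(Z)|\geq a]\leq2e^{-a^2/(2\ell^2)}$.
\item\label{F:ibp} If $\Psi:\R^d\to\R^d$ is Lipschitz, then it is differentiable almost everywhere and $\E\la Z,\Psi(Z)\ra=\E\Tr D\Psi(Z)$.
\item\label{F:wigner} Let $W$ be a symmetric matrix of size $N-1$ whose entries $W_{ij}$, $i\leq j$, are independent centered Gaussians of variance $(1+\delta_{ij})\sigma^2/N$. Then $N^{-1}\E\Tr\phi(W)\to\int\phi\,\de\mu$ for every Lipschitz $\phi:\R\to\R$.
\item\label{F:mart} A continuous martingale with $M_0=0$ and $\la M\ra_1\leq v$ satisfies $\bbP[\sup_{t\leq1}|M_t|\geq a]\leq2e^{-a^2/(2v)}$.
\end{enumerate}

The next lemma is well known. The net argument in part (b) goes back to Subag \cite[Lemma 3]{Sub21}.

\begin{lemma}\label{lem:landscape}
For the $p$-spin model the following hold.
\begin{enumerate}[label=(\alph*)]
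\item There is $C=C(p)\geq1$ such that the closed convex set $\cK_N=\{G:h_G\text{ is $C$-bounded}\}$ has probability at least $1-e^{-cN}$.
\item For each Lipschitz $\phi:\R\to\R$ and each $a>0$, with probability at least $1-e^{-cN}$,
\[
\sup_{y\in\bbS}\Big|\frac1N\Tr\phi(W(y))-\int\phi\,\de\mu\Big|\leq a .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The sphere has an $r$-net with at most $(1+2/r)^N$ points. The derivatives in (a) have norm at most $p^32^pN^{-1/2}\|G\|_{\op}$. Also $\|G\|_{\op}\leq2\max\la G,u_1\otimes\dots\otimes u_p\ra$, with each $u_i$ ranging over a $1/(2p)$-net. This is a maximum of $e^{O(N)}$ standard Gaussians, so a union bound gives (a).

For (b), let $g(y)=N^{-1}\Tr\phi(W(y))$ and first fix $y$. By rotation invariance we may take $y$ to be a coordinate vector, and then one reads off that $W(y)$ has the law in \ref{F:wigner}. The linear map $G\mapsto W(y)$ satisfies $\|W(y)\|_F\leq p^2N^{-1/2}\|G\|$. By the Hoffman--Wielandt inequality, $g(y)$ is therefore $O(1/N)$-Lipschitz in $G$. So \ref{F:conc} and \ref{F:wigner} give $|g(y)-\int\phi\,\de\mu|\leq a/2$ except with probability $e^{-cN^2}$. This survives a union bound over an $r$-net for any fixed $r$. On $\cK_N$ the matrix $P_y\nabla^2h(y)P_y$ is $O(1)$-Lipschitz in $y$ in operator norm, so $g$ is $O(1)$-Lipschitz by Weyl's inequality. Taking $r$ small completes the proof.
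\end{proof}

Our only estimate for the diffusion says that smooth observables follow their drift.

\begin{lemma}\label{lem:mart}
For $K,a>0$ there is $c=c(K,a)>0$ such that the following holds for all deterministic $h,\beta,y_0$. If $f\in C^2(\bbS)$ and $\|\nabla_{\sph}f\|\leq K$, then with probability at least $1-e^{-cN}$,
\[
\Big|f(y_t)-f(y_s)-\int_s^t\cL f(y_r)\,\de r\Big|\leq a(1+t-s)\qquad\text{for all }0\leq s\leq t\leq e^{cN}.
\]
\end{lemma}

\begin{proof}
By It\^o's formula the left side is $|M_t-M_s|$ for a continuous martingale with $\de\la M\ra_t\leq K^2N^{-1}\de t$. By \ref{F:mart}, for each integer $k\geq 0$ the bound $\sup_{t\in[k,k+1]}|M_t-M_k|\leq a/3$ fails with probability at most $2e^{-a^2N/(18K^2)}$. Take a union bound over $k\leq e^{cN}$, and note that $M_t-M_s$ is a signed sum of at most $t-s+3$ such increments.
\end{proof}

\section{Lower Bound: Proof of Theorems~\ref{thm:LB} and \ref{thm:general}}\label{sec:LB}

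Until the proof of Theorem~\ref{thm:LB} at the end of this section, $h$ is a deterministic $C$-bounded function.

\subsection{The Energy After Gradient Flow}

For $\tau\geq0$ define $f_\tau=h\circ\Phi_\tau$. This function is $C^2$ on $\bbS$ because $V$ is $C^2$.

\begin{lemma}\label{lem:ahead}
There is $K=K(C,\tau)$ such that for every $y\in\bbS$, with $\lambda_1,\dots,\lambda_{N-1}$ the eigenvalues of $A(y)$,
\begin{align}
\la V(y),\nabla_{\sph}f_\tau(y)\ra&=\|V(\Phi_\tau y)\|^2,\label{eq:ahead-1}\\
\|\nabla_{\sph}f_\tau(y)\|&\leq K,\label{eq:ahead-2}\\
\Big|\Delta_{\sph}f_\tau(y)-\sum_{i=1}^{N-1}\lambda_ie^{2\tau\lambda_i}\Big|&\leq KN\|V(y)\| .\label{eq:ahead-3}
\end{align}
\end{lemma}

\begin{proof}
Differentiating $f_\tau(\Phi_sy)=h(\Phi_{\tau+s}y)$ at $s=0$ gives \eqref{eq:ahead-1}.

From now on $s\in[0,\tau]$, and implicit constants depend only on $(C,\tau)$. Fix a unit vector $u\perp y$ and transport a great circle by the flow:
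\[
z_s(r)=\Phi_s(y\cos r+u\sin r).
\]
Let $z_s,u_s,v_s$ be the value and the first two $r$-derivatives of this curve at $r=0$. Then $u_0=u$, $v_0=-y$, and
\[
\dot u_s=DV(z_s)u_s,\qquad\dot v_s=DV(z_s)v_s+D^2V(z_s)[u_s,u_s].
\]
By \eqref{eq:V-bounds} and Gr\"onwall's inequality, $\|u_s\|$ and $\|v_s\|$ are $O(1)$. The curve $z_\tau(r)$ lies in $\bbS$, so
\[
\partial_rh(z_\tau(r))=\la V(z_\tau(r)),\partial_rz_\tau(r)\ra .
\]
At $r=0$ this proves \eqref{eq:ahead-2}. Differentiating once more gives
\begin{equation}\label{eq:second}
\la u,\nabla^2_{\sph}f_\tau(y)u\ra=\la u_\tau,DV(z_\tau)u_\tau\ra+\la V(z_\tau),v_\tau\ra .
\end{equation}

Now suppose that $A(y)u=\lambda u$, and put $\gamma=\|V(y)\|$. By \eqref{eq:flow} we have $\|V(z_s)\|=O(\gamma)$, and hence $\|z_s-y\|=O(\gamma)$. So \eqref{eq:V-bounds} and \eqref{eq:DV} give $DV(z_s)u=\lambda u+O(\gamma)$. The difference $d_s=u_s-e^{\lambda s}u$ therefore satisfies $\dot d_s=DV(z_s)d_s+O(\gamma)$ and $d_0=0$, whence $u_\tau=e^{\lambda\tau}u+O(\gamma)$. Thus \eqref{eq:second} equals $\lambda e^{2\tau\lambda}+O(\gamma)$. Summing over an orthonormal eigenbasis of $A(y)$ proves \eqref{eq:ahead-3}.
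\end{proof}

\subsection{A Lyapunov Function}

Given $C\geq1$ and $\eps\in(0,1)$, set $\theta=\eps/(4C)$ and choose $\tau>0$ with $\theta\eps^2e^{2\tau\eps}/4\geq2C+3$. Define
\[
F=h+\theta f_\tau .
\]
Then $|F-h|\leq\eps/4$, $|F|\leq2C$ and $\|\nabla_{\sph}F\|\leq C+K$, where $K$ is as in Lemma~\ref{lem:ahead}.

\begin{proposition}\label{prop:drift}
Let $\beta\geq\beta_0=\max\{K^2,(4C+6)/\eps^2\}$. If $y\in\bbS$ and $\sqrt Ny$ is not an $\eps$-approximate local maximum, then $\cL F(y)\geq2$.
\end{proposition}

\begin{proof}
Let $\gamma=\|V(y)\|$. Since $\beta\geq K^2$, we have $K\gamma\leq\beta\gamma^2/2+1$. Hence \eqref{eq:ahead-1} and \eqref{eq:ahead-3} give
\[
\cL F(y)\geq\frac{\beta\gamma^2}{2}-1+\frac1{2N}\sum_{i=1}^{N-1}\lambda_i\big(1+\theta e^{2\tau\lambda_i}\big).
\]
Each summand with $\lambda_i<0$ is at least $-4C$, and each with $\lambda_i>\eps$ is at least $\theta\eps e^{2\tau\eps}$. Therefore
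\[
\cL F(y)\geq-(2C+1)+\frac{\beta\gamma^2}2+\frac{\#\{i:\lambda_i>\eps\}}{2N}\,\theta\eps e^{2\tau\eps}.
\]
By assumption, either $\gamma>\eps$ or $\#\{i:\lambda_i>\eps\}\geq\lfloor\eps N\rfloor\geq\eps N/2$. So one of the last two terms is at least $2C+3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\ell=E_*^{(\eps)}(H_N)-\eps/4$. Wherever $F<\ell$ we have $h<E_*^{(\eps)}(H_N)$, and so $\cL F\geq2$. Work on the event of Lemma~\ref{lem:mart} for $f=F$ and $a=\eps/4$, and let $t\in[T_0,e^{cN}]$. If $F(y_r)<\ell$ for all $r\in(s,t]$, then
\begin{equation}\label{eq:climb}
F(y_t)\geq F(y_s)+(t-s)-\eps/4 .
\end{equation}
For $s=0$ this is impossible, since $|F|\leq2C$ and $t\geq4C+2$. So there is a last time $s\leq t$ at which $F(y_s)\geq\ell$. For this $s$, \eqref{eq:climb} gives $F(y_t)\geq\ell-\eps/4$, and hence $h(y_t)\geq E_*^{(\eps)}(H_N)-3\eps/4$. Halving $c$ gives the time interval in the statement.
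\end{proof}

\begin{remark}\label{rem:smooth}
If $\nabla^3h$ is bounded but not continuous, fix $N$ and mollify. This gives smooth $h_n\to h$ in $C^2$, with the same derivative bounds on the closed unit ball, which is the only place we used them. The corresponding diffusions converge in law on bounded time intervals. A limit of $\eps$-approximate local maxima of the $h_n$ is one for $h$, so $E_*^{(\eps)}$ is lower semicontinuous along the sequence. The conclusion for $h_n$ therefore passes to $h$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Choose a Lipschitz $\phi:\R\to[0,1]$ that vanishes below $2\sigma-\eta/2$ and has $m=\int\phi\,\de\mu>0$. Let $\eps=\min(m,\eta)/4$. By Lemma~\ref{lem:landscape}, with probability at least $1-e^{-cN}$ we have $G\in\cK_N$ and $\lambda_{\lfloor\eps N\rfloor}(W(y))\geq2\sigma-\eta/2$ for all $y\in\bbS$. On this event, if $h(y)\leq E_\infty-\eta/2$ then \eqref{eq:euler} gives
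\[
\lambda_{\lfloor\eps N\rfloor}(A(y))\geq(p-1)\eta/2>\eps .
\]
Thus $E_*^{(\eps)}(H_N)\geq E_\infty-\eta/2$. Now apply Theorem~\ref{thm:general} conditionally on $(G,x_0)$.
\end{proof}

\section{Upper Bound: Proof of Theorem~\ref{thm:UB}}\label{sec:UB}

In this section $h=h_G$ is the $p$-spin Hamiltonian, and $C=C(p)$ and $\cK_N$ are as in Lemma~\ref{lem:landscape}. An \textbf{$L$-Lipschitz algorithm} is a map $Y:\cK_N\to\bbS$ satisfying
\[
\|Y(G)-Y(G')\|\leq LN^{-1/2}\|G-G'\| .
\]
For $y\in\bbS$ the gradient is linear in the disorder, so $V_G(y)=Q(y)G$ for an $N\times N^p$ matrix $Q(y)$. We have $Q(y)^\top y=0$, and for $u\perp y$,
\begin{equation}\label{eq:Q}
Q(y)^\top u=N^{-1/2}\sum_{k=1}^py^{\otimes(k-1)}\otimes u\otimes y^{\otimes(p-k)},
\qquad
\|Q(y)^\top u\|=\sqrt{p/N}\,\|u\| .
\end{equation}
The second identity holds because the $p$ summands are orthogonal.

\subsection{Langevin Dynamics in a Rotating Frame}

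Let $(O_t)_{t\geq0}$ be a continuous path of orthogonal matrices, and consider the ordinary differential equation
\begin{equation}\label{eq:ode}
\dot z_t=\beta\,O_t^\top V_G(O_tz_t),\qquad z_0\in\bbS .
\end{equation}
Its vector field is tangent to $\bbS$, so $z_t\in\bbS$ for all $t$. Gradient flow is the case $O_t\equiv I$, $\beta=1$.

\begin{lemma}\label{lem:ode}
Fix the path $O$. If $G\mapsto z_0$ is an $L$-Lipschitz algorithm, then $G\mapsto z_t$ is an $e^{3C\beta t}(L+\beta t\sqrt p)$-Lipschitz algorithm.
\end{lemma}

\begin{proof}
For $G,G'\in\cK_N$ and $y,y'\in\bbS$, \eqref{eq:V-bounds} and \eqref{eq:Q} give
\[
\|V_G(y)-V_{G'}(y')\|\leq3C\|y-y'\|+\sqrt{p/N}\,\|G-G'\| .
\]
Since $O_t$ is an isometry, the claim follows from Gr\"onwall's inequality.
\end{proof}

We now take $O$ to be Brownian motion on the rotation group. Both this construction of spherical Brownian motion and the device of factoring out the flow of the noise are classical; see \cite{McK69,Kun90}. Let $\Omega_t$ be an antisymmetric $N\times N$ matrix whose entries above the diagonal are independent standard Brownian motions, independent of $(G,y_0)$. Define
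\[
\de O_t=N^{-1/2}\,\de\Omega_t\,O_t-\frac{N-1}{2N}\,O_t\,\de t,\qquad O_0=I .
\]
Since $\de\Omega_t^\top\,\de\Omega_t=(N-1)I\,\de t$, It\^o's formula gives $\de(O_t^\top O_t)=0$. So $O_t$ is orthogonal.

\begin{lemma}\label{lem:frame}
Let $z_t$ solve \eqref{eq:ode} with this path $O$ and with $z_0=y_0$. Given $(G,y_0)$, the process $y_t=O_tz_t$ has the law of the rescaled Langevin dynamics.
\end{lemma}

\begin{proof}
The process $z_t$ is adapted and has finite variation, so
\[
\de y_t=\Big(\beta V(y_t)-\frac{N-1}{2N}\,y_t\Big)\de t+N^{-1/2}\,\de\Omega_t\,y_t .
\]
The increment $\de\Omega_t\,y_t$ is orthogonal to $y_t$ and has covariation matrix $(I-y_ty_t^\top)\,\de t$. Let $\xi$ be a further independent scalar Brownian motion, and set $\de B_t=\de\Omega_t\,y_t+y_t\,\de\xi_t$. By L\'evy's characterization, $B$ is a standard Brownian motion given $(G,y_0)$. Moreover $P_{y_t}\de B_t=\de\Omega_t\,y_t$. Hence $\sqrt Ny_t$ solves \eqref{eq:langevin}, whose solution is unique in law because its coefficients are smooth on the sphere.
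\end{proof}

\subsection{Lipschitz Hardness by Integration by Parts}

The statement of the next proposition is, up to the choice of domain and range, the pure case of \cite[Theorem 1 and Corollary 1.8]{HS23}. The proof is independent of that work. Matrices carry the Frobenius inner product.

\begin{proposition}\label{prop:hard}
For $L,\eta>0$ there are $c,N_0>0$, depending only on $(p,L,\eta)$, such that for $N\geq N_0$ every $L$-Lipschitz algorithm $Y$ satisfies
\[
\bbP\big[G\in\cK_N,\ h_G(Y(G))\geq E_\infty+\eta\big]\leq e^{-cN}.
\]
\end{proposition}

\begin{proof}
All estimates below are uniform in $Y$. Let $\bar G$ be the point of $\cK_N$ nearest to $G$; it is a $1$-Lipschitz function of $G$ by convexity. Put $a=\eta/4$ and $\tau=L^2/a$, and define
\[
Y_s=\Phi^{\bar G}_s\big(Y(\bar G)\big)\quad(0\leq s\leq\tau),\qquad X=h_{\bar G}(Y_0).
\]
The variable $X$ is $(1+CL)N^{-1/2}$-Lipschitz in $G$, and it equals $h_G(Y(G))$ on $\cK_N$. By \ref{F:conc} it suffices to show that $\E X\leq E_\infty+3a$ for large $N$. Suppose instead that
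\begin{equation}\label{eq:contra}
\E X>E_\infty+3a .
\end{equation}

By Lemma~\ref{lem:ode} there is $R=R(p,L,\tau)$ such that each $Y_s$ is $RN^{-1/2}$-Lipschitz in $G$. The flow is smooth in the disorder and the starting point. So for almost every $G$, the $N\times N^p$ Jacobian $J_s=\partial Y_s/\partial G$ exists for all $s\leq\tau$. Its columns are orthogonal to $Y_s$, because $\|Y_s\|=1$. Write $Q_s=Q(Y_s)$. Since all these matrices have rank at most $N$,
\begin{equation}\label{eq:J-bounds}
\|J_s\|_{\op}\leq RN^{-1/2},\qquad\|J_0\|_F\leq L,\qquad|\la Q_s,J_s\ra|\leq R\sqrt p .
\end{equation}
We estimate $\la Q_s,J_s\ra$ from both sides.

\medskip\noindent\emph{Step 1: integration by parts.}
We have $h_G(Y_s)=\la G,\Psi_s(G)\ra$ for the Lipschitz map $\Psi_s(G)=N^{-1/2}Y_s^{\otimes p}$. By \eqref{eq:Q}, $D\Psi_s=Q_s^\top J_s$. Hence \ref{F:ibp} gives $\E h_G(Y_s)=\E\la Q_s,J_s\ra$.

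Since $0\in\cK_N$, we have $|h_G(Y_s)-h_{\bar G}(Y_s)|\leq\|G\|\mathbf 1_{G\notin\cK_N}$. The right side has mean $o(1)$ by Cauchy--Schwarz and Lemma~\ref{lem:landscape}(a). Also $h_{\bar G}(Y_s)\geq X$ by \eqref{eq:flow}. Therefore, uniformly in $s\leq\tau$,
\begin{equation}\label{eq:stein}
\E\la Q_s,J_s\ra\geq\E X-o(1).
\end{equation}

\medskip\noindent\emph{Step 2: a spectral estimate.}
Define the $R^2$-Lipschitz function
\[
\phi(w)=\max_{0\leq r\leq R}\big\{(w-2\sigma)r^2+2\sqrt p\,r\big\}.
\]
For $w<2\sigma$, completing the square gives $\phi(w)\leq p/(2\sigma-w)$. Substituting $w=2\sigma\cos\alpha$, we find
\[
\int\phi\,\de\mu\leq\int\frac{p\,\mu(\de w)}{2\sigma-w}=\frac p{\pi\sigma}\int_0^\pi(1+\cos\alpha)\,\de\alpha=\frac p\sigma\leq\frac{2\sigma}p=E_\infty ,
\]
where the last inequality is $p^2\leq2p(p-1)$. Let $\cE$ be the event that
\[
G\in\operatorname{int}\cK_N,\qquad X\geq E_\infty,\qquad\sup_{y\in\bbS}\frac1N\Tr\phi(W(y))\leq E_\infty+a .
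\]
The boundary of a convex set has measure zero. So Lemma~\ref{lem:landscape}, \eqref{eq:contra} and the concentration of $X$ show that $\bbP[\cE]=1-o(1)$.

\medskip\noindent\emph{Step 3: evolution of the Jacobian.}
Work on $\cE$, where $\bar G=G$ in a neighborhood of the given disorder. Differentiating $\dot Y_s=V_G(Y_s)$ in $G$ gives $\dot J_s=DV(Y_s)J_s+Q_s$. By \eqref{eq:DV},
\[
\frac12\frac{\de}{\de s}\|J_s\|_F^2=\la J_s,A(Y_s)J_s\ra+\la Q_s,J_s\ra .
\]
Since $h(Y_s)\geq X\geq E_\infty$, \eqref{eq:euler} shows that $A(Y_s)\preceq W(Y_s)-2\sigma I$. Let $u_1,\dots,u_{N-1}$ be an orthonormal eigenbasis of $W(Y_s)$ with eigenvalues $w_i$, and let $r_i=\sqrt N\|J_s^\top u_i\|\in[0,R]$. By \eqref{eq:Q},
\[
\la Q_s,J_s\ra=\sum_i\la Q_s^\top u_i,J_s^\top u_i\ra\leq\frac1N\sum_i\sqrt p\,r_i .
\]
Consequently
\[
\frac12\frac{\de}{\de s}\|J_s\|_F^2+\la Q_s,J_s\ra
\leq\frac1N\sum_i\big((w_i-2\sigma)r_i^2+2\sqrt p\,r_i\big)
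\leq\frac1N\sum_i\phi(w_i)\leq E_\infty+a .
\]
Integrate over $[0,\tau]$, discard $\|J_\tau\|_F^2\geq0$, and use $\|J_0\|_F\leq L$. Almost surely on $\cE$ this gives
\[
\frac1\tau\int_0^\tau\la Q_s,J_s\ra\,\de s\leq E_\infty+a+\frac{L^2}{2\tau}\leq E_\infty+2a .
\]
Off $\cE$ the left side is at most $R\sqrt p$ by \eqref{eq:J-bounds}. Taking expectations and using \eqref{eq:stein} yields $\E X\leq E_\infty+2a+o(1)$. For large $N$ this contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:UB}}

We apply Proposition~\ref{prop:hard} to Langevin dynamics followed by one unit of gradient flow. This bounds the energy and the gradient together. Set $b=e^{-6C}$.

\begin{proposition}\label{prop:joint}
Let $\beta_0,T\geq0$ and $a>0$. There is $c=c(p,\beta_0,T,a)>0$ such that if $\beta\in[0,\beta_0]$ and $y_0$ is independent of $G$, then with probability at least $1-e^{-cN}$,
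\[
h(y_t)+b\|V(y_t)\|^2\leq E_\infty+a\qquad\text{for all }t\in[0,T].
\]
\end{proposition}

\begin{proof}
For $G\in\cK_N$, \eqref{eq:flow} gives $h+b\|V\|^2\leq h\circ\Phi_1=f_1$ on $\bbS$. So it suffices to bound $f_1(y_t)$.

Realize $y_t=O_tz_t$ as in Lemma~\ref{lem:frame}, and condition on $(y_0,O)$, which is independent of $G$. Two applications of Lemma~\ref{lem:ode} show that for each $t\leq T$, the map $G\mapsto\Phi^G_1(O_tz_t)$ is an $L$-Lipschitz algorithm with $L=L(p,\beta_0,T)$. By Proposition~\ref{prop:hard}, for each fixed $t\leq T$,
\begin{equation}\label{eq:fixed}
\bbP\big[G\in\cK_N,\ f_1(y_t)\geq E_\infty+a/2\big]\leq e^{-cN}.
\end{equation}

For $G\in\cK_N$, Lemma~\ref{lem:ahead} bounds both $\|\nabla_{\sph}f_1\|$ and $|\cL f_1|$ by some $\Lambda=\Lambda(p,\beta_0)$. Let $\alpha=\min\{1,a/(4\Lambda)\}$, and apply Lemma~\ref{lem:mart} conditionally on $(G,y_0)$ with $a/8$ in place of $a$. With probability at least $1-e^{-cN}$, we get $f_1(y_t)\leq f_1(y_s)+a/2$ whenever $0\leq s\leq t\leq T$ and $t-s\leq\alpha$. A union bound in \eqref{eq:fixed} over the multiples of $\alpha$ in $[0,T]$ completes the proof.
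\end{proof}

Near $E_\infty$ the gradient is now too small to offset the energy lost to the noise. The formula for the drift of the energy that we use here also underlies \cite{BGJ20}.

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
Take $\kappa(p)=b/12$ and put $\ell=E_\infty-2\delta$. Then $\ell\geq\sqrt2-1/6>1$. With probability at least $1-e^{-cN}$, all of the following hold:
\begin{itemize}
\item the conclusion of Proposition~\ref{prop:joint} with $a=\delta$;
\item $G\in\cK_N$, and the conclusion of Lemma~\ref{lem:mart} with $f=h$ and $a=\delta/(1+T)$;
\item $\Tr W(y)\leq N/2$ for all $y\in\bbS$, by Lemma~\ref{lem:landscape}(b) with $\phi(w)=w$;
\item $h(y_0)\leq1$, since $h(y_0)$ is a centered Gaussian of variance $1/N$.
\end{itemize}
At any time $r\leq T$ with $h(y_r)\geq\ell$, we then have $\beta\|V(y_r)\|^2\leq3\beta_0\delta/b\leq1/4$. So \eqref{eq:euler} gives
\[
\cL h(y_r)=\beta\|V(y_r)\|^2+\frac{\Tr W(y_r)}{2N}-\frac{p(N-1)}{2N}\,h(y_r)\leq\frac14+\frac14-\frac12=0 .
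\]
Given $t\leq T$, let $s$ be the last time in $[0,t]$ at which $h(y_s)\leq\ell$. The drift is nonpositive on $(s,t]$, so Lemma~\ref{lem:mart} yields $h(y_t)\leq\ell+\delta=E_\infty-\delta$.
\end{proof}

\section{Gradient Upper Bound}

\begin{proof}[Proof of Corollary~\ref{cor:grad}]
Let $a=b\eta^2/2$, and take $\beta$ large enough for Theorem~\ref{thm:LB} to apply with $a$ in place of $\eta$. Combine that theorem with Proposition~\ref{prop:joint} for $\beta_0=\beta$. With probability at least $1-e^{-cN}$, every $t\in[T_0,T]$ satisfies
\[
b\|V(y_t)\|^2\leq E_\infty+a-h(y_t)\leq2a=b\eta^2 .\qedhere
\]
\end{proof}

\end{document}
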